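# How Many Reference Machines Does an Optimist Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic AIXI replaces the reference machine of AIXI by finitely many machines and always follows the one that currently promises most. We ask whether this yields new agents, or whether one well-chosen machine can do the same. We prove that the number of machines defines a strict hierarchy. For every $n$ there are $n+1$ universal machines whose optimistic agent cannot be imitated with $n$ machines, even on the histories that it generates itself. In particular, two machines can define an agent that is not AIXI for any reference machine. With a reflective oracle the hierarchy collapses: finitely many universal priors can then always be replaced by a single one that has exactly the same optimal actions.

**Keywords:** AIXI, Optimism, Reference Machine, Universal Prior, Reflective Oracle.

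## 1 Introduction

The aim of this article is to determine whether several reference machines can be traded for one. The AIXI agent [Hut05] is Bayes-optimal for the Solomonoff prior of a universal Turing machine (UTM), and no canonical UTM is known [Mül10]. Sunehag and Hutter [SH12, SH15] proposed keeping several priors and acting on the one that currently has the highest optimal value. In [SH12, Example 2] they apply this to $n$ UTMs and note that their guarantee improves with $n$. They also remark that the obvious merger of the machines, in which the first program bits select one of them, loses some of the optimism. This leaves open whether a less obvious merger reproduces the agent.

There is reason to expect that it does, because AIXI is very sensitive to its prior. Leike and Hutter [LH15, Theorem 7] show that a suitable universal prior makes AIXI follow any given computable policy, as long as the value of that policy stays above a fixed positive level. With a finite lifetime, every policy is an AIXI on its own histories [LH15, Corollary 9]. No finite lifetime, therefore, separates the optimist from all Bayesians. As far as we know, no separation has been proved for an infinite lifetime either, even between two machines and one.

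In Section 2 we fix the setting. In Section 3 we separate $n+1$ machines from $n$, for every $n$ and every geometric discount. The alphabets do not grow with $n$, ties play no role, and the priors may be normalized or not. The proof exploits the dynamic inconsistency of updating several priors separately, a phenomenon familiar from decision theory [ES03]. From Hutter and Muchnik [HM07] we borrow the idea of sweeping a tree from left to right while avoiding nodes with much universal mass. Recursive games against an enumerated semimeasure go back at least to Gács [Gác83], and square-root potentials of the kind we use appear in [Vov87, HM07].

In Section 4 we show that the answer is the opposite for the reflective environments of [FTC15, LTF16], where the predictions of a universal prior are available to the environments that it dominates. There one prior is always enough.

## 2 Optimistic Agents

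The agent chooses actions from a finite set $\mathcal A\supseteq\{0,1\}$. It receives percepts $e$ from a finite set $\mathcal O\times\mathcal R$, where $|\mathcal O|\ge2$ and $\{0,1\}\subseteq\mathcal R\subset[0,1]$. We write $r(e)$ for the reward and $\epsilon$ for the empty string. Fix distinct percepts $\mathsf c,\mathsf s$ with reward $1$ and a percept $\mathsf z$ with reward $0$. *Heaven* means receiving $\mathsf s$ forever and *hell* means receiving $\mathsf z$ forever, whatever the actions.

A *semimeasure* is a function $\nu$ from histories to $[0,1]$ with $\nu(h)\ge\sum_e\nu(hae)$ for all $h$ and $a$. It is an *environment* if equality holds and $\nu(\epsilon)=1$. It *dominates* $\mu$ if $\nu\ge c\mu$ for some $c>0$. There are two customary readings of its predictions,

$$\nu(e|h,a)=\frac{\nu(hae)}{\nu(h)}\qquad\text{and}\qquad\nu(e|h,a)=\frac{\nu(hae)}{\sum_{e'}\nu(hae')},$$

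with $0/0=0$. In the first, missing mass earns no further reward, as in [LH15]. The second is Solomonoff normalization. Everything below holds whichever reading is used for each prior. For a discount $\gamma\in(0,1)$, the optimal values are the unique bounded solution of

$$Q_\nu(h,a)=\sum_e\nu(e|h,a)\big((1-\gamma)r(e)+\gamma V_\nu(hae)\big),\qquad V_\nu(h)=\max_aQ_\nu(h,a).\tag{1}$$

They lie in $[0,1]$. We call one minus a value a *loss*.

**Definition 1 (Optimistic Action, Forced History).** *For a finite set $\Xi$ of semimeasures let*

$$Q_\Xi(h,a)=\max_{\xi\in\Xi}Q_\xi(h,a),\qquad V_\Xi(h)=\max_aQ_\Xi(h,a),\qquad\Delta_\Xi(h,a)=V_\Xi(h)-Q_\Xi(h,a).$$

*An action $a$ is $\Xi$-optimistic at $h$ if $\Delta_\Xi(h,a)=0$, and a deterministic policy is $\Xi$-optimistic if all its actions are. We say that $\Xi$ forces $a$ at $h$ if $a$ is the only optimistic action there. It forces a history if it forces every action in it.*

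This is the agent of [SH12, Theorem 4], which selects its prior anew at every step.

We abbreviate lower semicomputable by lsc. A monotone machine that reads actions and fair coin flips and writes percepts generates an lsc semimeasure. A UTM $U$ simulates each such machine after a suitable program prefix, so its semimeasure $\xi_U$ dominates all lsc semimeasures. The case $\Xi=\{\xi_U\}$ is AIXI. We use two standard facts [ZL70, Hut05], see also [WSH11, Lemma 6].

- The lsc semimeasures can be listed effectively, each $\nu$ with uniformly computable rational semimeasures $\nu^1\le\nu^2\le\dots$ that converge to it.
- Every lsc semimeasure is generated by a monotone machine, apart from its value at $\epsilon$. With actions, the usual allocation of programs is made separately after each action.

## 3 A Strict Hierarchy

**Theorem 1 (More machines give new agents).** *Let $n\ge1$ and $\gamma\in(0,1)$. There are UTMs $U_1,\dots,U_{n+1}$, a computable finite-state environment $\mu$ and a number $\theta>0$ with the following property. Let $\Xi=\{\xi_{U_1},\dots,\xi_{U_{n+1}}\}$, and let $\Xi'=\{\zeta_1,\dots,\zeta_n\}$ consist of any lsc semimeasures that dominate $\mu$. Then there is a history $h$ forced by $\Xi$, at which $\Xi$ forces an action $a$ with $\Delta_{\Xi'}(h,a)\ge\theta$.*

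The priors of any $n$ UTMs qualify as $\Xi'$. Every $\Xi'$-optimistic policy thus departs from the $\Xi$-optimistic agent at $h$ or on the way there. This remains so if it may take any action whose gap is below $\theta$.

We prove the theorem through four lemmas. The environment $\mu$ repeats a finite decision problem, which we call a test. Lemma 1 shows that $n$ priors that are *flat* on a test cannot justify one particular way of playing it. Lemmas 2 and 3 locate a test on which the rival priors are flat. Lemma 4 shows that our $n+1$ priors lead the agent to that test and make it play in just that way.

### 3.1 Tests

Put $N=n+1$. Let $\ell_k=(1-\gamma)(\gamma/2)^{N+1-k}$ for $1\le k\le N+1$, and let $\ell_0=\gamma\ell_1$. Choose rationals $p,f_1,\dots,f_N$ such that, with $f_0=(1-\gamma)p$ and $f_{N+1}=1-\gamma$,

$$1=\frac{f_{N+1}}{\ell_{N+1}}<\frac{f_N}{\ell_N}<\dots<\frac{f_1}{\ell_1}<\frac{f_0}{\ell_0}<\frac65.$$

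Then $p$ and all $f_k$ lie in $(0,1)$. Next choose a rational $\theta\in(0,1/19]$ with $4\theta<\gamma(1-\gamma)$, so small that

$$f_0>\gamma f_1+2\theta,\qquad f_k>\tfrac\gamma2f_{k+1}+2\theta\quad(1\le k\le N),\tag{2}$$

$$f_0+(2N+5)\theta<\tfrac65\ell_0.\tag{3}$$

Finally fix $L$ with $\gamma^L\le\theta$.

**Definition 2 (Test).** *The test starting at a history $R_0$ has the nodes $R_{k+1}=R_k0\mathsf c$ for $0\le k\le N$, and $R_{N+2}=R_{N+1}0\mathsf z$. Its exits are*

$$A=R_01\mathsf z,\qquad B=R_01\mathsf s,\qquad C=R_{N+2},\qquad S_k=R_k0\mathsf s\quad(1\le k\le N).$$

*They have weights $m_A=p$, $m_B=1-p$ and $m_C=m_{S_k}=1/(N+1)$. Each exit is followed by the corridor $(0\mathsf s)^L$, at whose end a new test starts.*

The environment $\mu$ first answers action $0$ by a fair choice between $\mathsf c$ and $\mathsf s$. It does so until $\mathsf s$ appears, at a history $g_u=(0\mathsf c)^u0\mathsf s$. From there it runs tests, with the weights as exit probabilities. Thus action $1$ at $R_0$ leads to $A$ or $B$, and repeating action $0$ leads to one of $S_1,\dots,S_N,C$. Actions that do not occur in this description lead to hell.

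Fix $u$. A string $x$ of exit names addresses a test after $g_u$, starting at a history $h_x$. Let $m_x$ be the product of the weights in $x$, so that $\mu(h_x)=2^{-u-1}m_x$. The *density* of a semimeasure at $x$ is $\nu[x]=\nu(h_x)/m_x$. The numbers $m_\sigma/2$ sum to one over the exits $\sigma$. Adding the semimeasure inequalities for the two ways of playing gives

$$\sum_\sigma\frac{m_\sigma}2\,\nu[x\sigma]\le\nu[x].\tag{4}$$

For $0\le k\le N+1$, define the *outflow* $o_k(\nu)$ as the sum of $\nu(R_k0e)$ over all $e$ with $R_k0e\ne R_{k+1}$. Then $\nu(R_k)\ge o_k(\nu)+\nu(R_{k+1})$.

**Definition 3 (Flat).** *A semimeasure $\nu$ is flat at $x$ if, in test $x$,*

1. *$\nu[x\sigma]\ge(1-\theta)\nu[x]$ for $\sigma\in\{A,B,C\}$;*
2. *$o_k(\nu)\le(1+\theta)\nu(R_0)/(N+1)$ for $1\le k\le N$;*
3. *$o_k(\nu)\le\theta\,\nu(R_0)/(N+1)$ for $k\in\{0,N+1\}$.*

**Example 1 (Two against One).** To see the idea, take $N=2$ and neglect $\theta$ and discounting. A flat prior gives the bad exit $C$ its full weight, and gives $S_1$ and $S_2$ at most theirs. It therefore puts the risk of repeating action $0$ at $1/3$ or more. By ignoring $S_2$, a prior can rate the chance of escaping at $R_1$ as $1/2$. By counting $S_2$, it can rate the chance of escaping at $R_2$ as $1/2$. No flat prior does both, but two priors together suggest a risk of $1/4$. The risk of action $1$ at $R_0$ has been placed slightly above that.

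**Lemma 1 (Too few flat priors).** *If $\zeta_1,\dots,\zeta_n$ are flat and have positive density at $x$, then $\Delta_{\Xi'}(R_k,0)\ge\theta$ for some $0\le k\le N+1$.*

*Proof.* Rescale each $\zeta_j$ so that $\zeta_j(R_0)=N+1$, which changes no prediction. Flatness gives $\zeta_j(R_k)\ge\zeta_j(h_{xC})\ge1-\theta$ for all $k\le N+2$. Let $t_{j,k}$ be the probability that $\zeta_j$ predicts for the outflow at $R_k$. In both readings,

$$t_{j,k}\le\frac{o_k(\zeta_j)}{o_k(\zeta_j)+\zeta_j(R_{k+1})}.$$

Hence $t_{j,0},t_{j,N+1}\le\theta$, and $t_{j,k}\le(1+\theta)/2$ for $1\le k\le N$.

Suppose $t_{j,k'}>2/5$. Then $o_{k'}(\zeta_j)>\frac23\zeta_j(R_{k'+1})$, so $\zeta_j(R_{k'})>\frac53(1-\theta)$. For $1\le k<k'$ it follows that

$$t_{j,k}\le\frac{1+\theta}{1+\theta+\frac53(1-\theta)}\le\frac25,$$

since $\theta\le1/19$. Each prior thus exceeds $2/5$ at no more than one node. Put $t_k=\max_jt_{j,k}$. As $N>n$, some $k\in\{1,\dots,N\}$ has $t_k\le2/5$.

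Now assume that all the gaps are below $\theta$, and let $\lambda_k=1-V_{\Xi'}(R_k)$. Predicted probability that does not flow out either passes to $R_{k+1}$ or is missing, and missing probability has loss $1$. Therefore

$$\lambda_k\ge(1-t_k)\gamma\lambda_{k+1}-\theta\quad(0\le k\le N),\qquad\lambda_{N+1}\ge(1-t_{N+1})(1-\gamma)-\theta.$$

Combining these inequalities yields

$$\lambda_0\ge\tfrac65(1-\theta)^{N+1}\ell_0-(N+2)\theta\ge\tfrac65\ell_0-(2N+3)\theta.$$

On the other hand, the first flatness condition for $A$ and $B$ gives $Q_{\zeta_1}(R_0,1)\ge(1-\theta)(1-f_0-\gamma^L)$. So $\lambda_0\le f_0+2\theta$, which contradicts (3). □

### 3.2 Finding a Flat Test

A rival prior need not stay flat while it is being enumerated. The next lemma charges it for failing to be flat after it has committed mass to $A$, $B$ and $C$. Put $\varepsilon=\theta/(N+2)$ and $\eta=\varepsilon^2\min_\sigma m_\sigma/16$.

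**Lemma 2 (The cost of not being flat).** *Let $\nu'\le\nu$ be semimeasures, with $\nu'$ not flat at $x$. Suppose that $0\le y_\sigma\le\nu[x\sigma]$ for all exits $\sigma$, and that $y_\sigma\le\nu'[x\sigma]$ for $\sigma\in\{A,B,C\}$. Then*

$$\sum_\sigma\frac{m_\sigma}2\sqrt{y_\sigma}\le(1-\eta)\sqrt{\nu[x]}.$$

*Proof.* A semimeasure that vanishes at $R_0$ is flat, so $\nu[x]>0$. Let $z_\sigma=y_\sigma/\nu[x]$. We claim that some $z_\sigma\le1-\varepsilon$.

Suppose not, and rescale both semimeasures by the same factor so that $\nu(R_0)=1$. Then $\nu'$ satisfies the first flatness condition, and

$$\nu'(R_0)\ge\nu'(h_{xA})+\nu'(h_{xB})\ge1-\varepsilon.$$

We have $\nu(C)+\sum_{k=0}^{N+1}o_k(\nu)\le1$, and each of $\nu(C),o_1(\nu),\dots,o_N(\nu)$ is at least $(1-\varepsilon)/(N+1)$. Hence

$$o_k(\nu)\le\frac{1-\varepsilon}{N+1}+\varepsilon\quad(1\le k\le N),\qquad o_0(\nu),\,o_{N+1}(\nu)\le\varepsilon.$$

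The same bounds hold for $\nu'\le\nu$. Since $\varepsilon\le\theta(1-\varepsilon)/(N+1)$, they make $\nu'$ flat. This contradiction proves the claim.

Finally, use $\sqrt z=\frac12(1+z)-\frac12(1-\sqrt z)^2$ and average with the weights $m_\sigma/2$. By (4), the first term averages to at most $1$. For the exit given by the claim, $1-\sqrt{z_\sigma}\ge\varepsilon/2$, so the subtracted term averages to at least $\eta$. □

Fix a UTM $U$ and write $M=\xi_U$. List all $n$-tuples of lsc semimeasures effectively, so that each occurs infinitely often. Let $b\ge2$ be an integer, to be chosen in Lemma 4.

A *job* is a pair $(u,w)$ with $u\ge0$ and *weight* $w\in\{b^{-1},b^{-2},\dots\}$. It is started when the enumeration of $M$ reveals that $M(g_u)>w$. It works on the tests after $g_u$, against the $u$-th tuple $(\zeta_1,\dots,\zeta_n)$. Let $d$ be the least integer above $n2^{u+1}/\eta$. The job calls $\mathrm{Run}(\epsilon)$, where $\mathrm{Run}(x)$ returns at once if $|x|=d$ and otherwise does the following.

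1. Put test $x$ in *phase 0*. Call $\mathrm{Run}(xA)$ and then $\mathrm{Run}(xB)$.
2. Put test $x$ in *phase 1*. Call $\mathrm{Run}(xC)$.
3. Wait for a stage $s$ at which some $\zeta_j^s$ is not flat at $x$ and has $\zeta_j^s[x]>4^{-u}$.
4. Put test $x$ in *phase 2*. Call $\mathrm{Run}(xS_1),\dots,\mathrm{Run}(xS_N)$ in turn, and return.

At each stage $s$, the job first checks whether some running call $\mathrm{Run}(y)$ has $M^s[y]>2bw$. If so, the outermost such call is *interrupted*: it returns immediately and its running subcalls are discarded. Otherwise the job executes one instruction. All of this is computable. The phases will determine our priors in Section 3.3.

**Lemma 3 (The heaviest job stops at a flat test).** *Suppose that the $u$-th tuple satisfies $\zeta_j[x]>4^{-u}$ for all $j$ and $x$. Let $w$ be the largest weight for which $(u,w)$ is started. Then this job eventually waits forever in step 3 of some call $\mathrm{Run}(x)$. All $\zeta_j$ are flat at $x$, and $M[y]\le2bw$ for every prefix $y$ of $x$.*

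*Proof.* Such a weight exists because $M(g_u)>0$, and its maximality gives $M[\epsilon]=M(g_u)\le bw$. If $\mathrm{Run}(x)$ returns, let $s(x)$ be the stage at which it does, and put

$$\Phi(x)=\sum_{j=1}^n\sqrt{\zeta_j^{s(x)}[x]}.$$

We show by induction on $d-|x|$ that

$$\Phi(x)\ge(d-|x|)\,\eta\,2^{-u}\Big(1-\frac{M[x]}{2bw}\Big).\tag{5}$$

If $|x|=d$ or the call is interrupted, the right side is at most zero. Otherwise all subcalls have returned, and the wait was ended at some stage $s$ by some $\zeta_j$. The calls for $A,B,C$ returned by stage $s$, and all the calls returned by stage $s(x)$. So Lemma 2 applies with

$$\nu'=\zeta_j^s,\qquad\nu=\zeta_j^{s(x)},\qquad y_\sigma=\zeta_j^{s(x\sigma)}[x\sigma],$$

and here $\sqrt{\nu[x]}>2^{-u}$. For the other priors, (4) and Jensen's inequality give the same bound without the factor $1-\eta$. Summing over the priors,

$$\Phi(x)\ge\eta2^{-u}+\sum_\sigma\frac{m_\sigma}2\Phi(x\sigma).$$

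The induction hypothesis and (4) for $M$ now give (5).

If $\mathrm{Run}(\epsilon)$ returned, we would have $n\ge\Phi(\epsilon)\ge d\eta2^{-u-1}>n$. So it never returns. Only finitely many calls can be made, and hence the job ends up waiting forever in some $\mathrm{Run}(x)$.

The calls for the prefixes of $x$ are never interrupted, which gives the bound on $M$. For all large $s$, every $\zeta_j^s[x]$ exceeds $4^{-u}$, so every $\zeta_j^s$ is flat at $x$. Flatness is defined by weak inequalities and passes to the limit. □

### 3.3 The Machines

Each started job defines semimeasures $\rho_1,\dots,\rho_N$, which give mass $1$ to every prefix of $g_u$. Once test $y$ has a phase, $\rho_i$ assigns the following masses in it, in units of $m_y/(N+1)$.

| | phase 0 | phase 1 | phase 2 |
|---|---|---|---|
| $R_0$ | $N+1$ | $N+1$ | $N+1$ |
| $\sigma\in\{A,B,C\}$ | $(N+1)m_\sigma$ | $(N+1)m_\sigma$ | $(N+1)m_\sigma$ |
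| $R_k$, $1\le k\le N+1$ | $1$ | $N+2-k$ if $k<i$; $2$ if $k=i$; $1$ if $k>i$ | $N+2-k$ |
| $S_k$ | $0$ | $1$ if $k=i$; otherwise $0$ | $1$ |
| action $1$ at $R_k$, $1\le k\le N$ | $\theta$ to hell | lottery $f_k$ | lottery $f_k$ |
| action $1$ at $R_{N+1}$ | $\theta$ to hell | $\theta$ to hell | $\theta$ to hell, $1-\theta$ to heaven |

"Lottery $f_k$" means that the fraction $f_k$ of the mass at $R_k$ goes to hell and the rest to heaven. The mass of an exit is carried unchanged through its corridor. Every remaining action at a proper prefix of $g_u$, at $R_0,\dots,R_{N+1}$ or inside a corridor sends the whole mass to hell. All other histories have mass zero.

The pieces fit together, because $\mathrm{Run}(y\sigma)$ is called only when exit $\sigma$ has mass $m_{y\sigma}$ in every $\rho_i$. Each column satisfies the semimeasure inequalities. Since $\theta\le f_k$, no mass decreases from one phase to the next. Thus the limits $\rho_i=\rho_i^{u,w}$ are lsc semimeasures, uniformly in the job, and they satisfy $\rho_i(h_y)\le m_y$.

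Let $\rho_0$ be the environment that answers action $0$ by $\mathsf c$ and any other action by hell. For $\delta=2^{-D}$ with $D\ge2$, put

$$\xi_i=\delta M+\frac14\rho_0+\frac14\sum_{(u,w)\text{ started}}w\,\rho_i^{u,w}\qquad(1\le i\le N).\tag{6}$$

The started jobs have total weight at most $2\sum_uM(g_u)\le2$. So the last two terms of (6) equal $3/4$ times an lsc semimeasure, which some monotone machine $T_i$ generates. Let $U_i$ run $U$ after the prefix $0^D$ and run $T_i$ after each of the prefixes $01,10,11$, with no output otherwise. Then $U_i$ is a UTM, and $\xi_{U_i}=\xi_i$ on nonempty histories.

**Lemma 4 (The agent reaches the test and plays it to the end).** *The constants $b$ and $\delta$ can be chosen so that, for all $u$ and $x$ as in Lemma 3, the exit $C$ of test $x$ is a history forced by $\Xi$.*

*Proof.* At a proper prefix of $g_u$, the last two terms of (6) hold a fraction at least $1-4\delta$ of the mass of $\xi_i$. They answer action $0$ with reward $1$ and every other action with hell. So action $0$ has value at least $(1-\gamma)(1-4\delta)$, and the others have value at most $4\delta$. For small $\delta$, every $\xi_i$ strictly prefers action $0$, which is therefore forced. The mass at $\epsilon$ does not affect this preference.

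Let $y$ be a prefix of $x$, and let $\rho_i$ belong to the job $(u,w)$ of Lemma 3. On extensions of $h_y$ we can write $4\xi_i/w=\rho_i+\chi_i$, where $\chi_i$ collects $M$ and the lighter jobs with the same $u$. By Lemma 3,

$$\chi_i(h_y)\le\beta m_y,\qquad\text{where }\beta=8\delta b+\frac1{b-1}.$$

Call a history *interior* for $i$ if it extends $h_y$, has positive $\rho_i$-mass and extends no $h_{y\sigma}$. At an interior history, every action passes on $\rho_i$-mass at least $\kappa m_y$, where $\kappa>0$ depends only on the entries of the table. In either reading, the predictions of $\xi_i$ and $\rho_i$ at such a history thus differ by at most $2\beta/\kappa$ in $\ell^1$-distance.

Let $\tilde Q_i$ solve (1) on the interior, with the predictions of $\rho_i$ and the terminal values $V_{\xi_i}(h_{y\sigma})$. Subtracting the two Bellman equations gives

$$|Q_{\xi_i}-\tilde Q_i|\le\frac{2\beta}{\kappa(1-\gamma)}$$

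on the interior. Choose first $b$ and then $\delta$ to make this less than $\theta/2$.

It remains to show that, for $\max_i\tilde Q_i$, each action on the path beats its alternatives by at least $\theta$. The histories on the path are interior for every $i$. The losses below refer to $\tilde Q_i$, and their bounds hold for any terminal values in $[0,1]$. An action that leads only to hell has value $0$. In a corridor, action $0$ has value at least $1-\gamma$, so it wins there. At the nodes $R_k$ we need only compare actions $0$ and $1$.

*The path leaves test $y$ by $A$ or $B$.* Then $y$ stays in phase 0. At $R_0$, action $1$ has loss at most $f_0+\theta$. After action $0$, every continuation misses a reward within $N+2$ steps. By (3), the loss of action $0$ is therefore at least $(1-\gamma)\gamma^{N+1}=2^N\ell_0>f_0+2\theta$ for every $i$.

*The path leaves test $y$ by $C$.* This includes $y=x$, and $y$ stays in phase 1. For every $i$, action $1$ has loss at least $f_0$ at $R_0$, loss exactly $f_k$ at $R_k$ for $1\le k\le N$, and loss $1$ at $R_{N+1}$. For action $0$ we have the following bounds.

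- At $R_{N+1}$ its loss is at most $f_{N+1}+\theta<1-\theta$, for every $i$.
- At $R_k$ with $1\le k\le N$, take $i=k$. This prior splits its mass equally between $S_k$ and $R_{k+1}$, and its best action at $R_{k+1}$ has loss at most $f_{k+1}+\theta$. So the loss is at most $\frac\gamma2f_{k+1}+\theta$.
- At $R_0$, take $i=N$. As $N\ge2$, this prior passes all its mass to $R_1$, where action $1$ has loss $f_1$. So the loss is at most $\gamma f_1$.

By (2), action $0$ wins by at least $\theta$ at each of these nodes.

*The path leaves test $y$ by some $S_k$.* Then $y$ is in phase 2. Playing $0$ until $R_{N+1}$ and then $1$, and playing $0$ in the corridors, has loss at most $\theta$ from each of $R_0,\dots,R_N$. At these nodes, action $1$ has loss at least $\min(f_0,\dots,f_N)>2\theta$. □

*Proof* **of Theorem 1.** Take $\mu$, $\theta$ and $U_1,\dots,U_N$ as above, and suppose that $\zeta_j\ge c\mu$ for all $j$. In the tests after $g_u$, all densities of the $\zeta_j$ are at least $c2^{-u-1}$. The tuple occurs infinitely often in our list, so it has an index $u$ with $c2^{-u-1}>4^{-u}$.

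Lemma 3 provides a test $x$ at which all $\zeta_j$ are flat. By Lemma 4, $\Xi$ forces each of its nodes $R_0,\dots,R_{N+1}$ and forces action $0$ there. By Lemma 1, one of these nodes has $\Delta_{\Xi'}(R_k,0)\ge\theta$. □

### 3.4 Asymptotic Optimality

The difference in behavior implies a difference in what is learned. As in [SH12], a policy is asymptotically optimal in an environment if the gap between its value and the optimal value tends to zero along its history. The next proof combines the buddy environments of [LH15, Theorem 18] with the unlocking argument of [LH11].

**Corollary 1.** *Let $\Xi$ and $\Xi'$ be as in Theorem 1, and let $\pi'$ be a $\Xi'$-optimistic policy. There is a deterministic finite-state environment in which every $\Xi$-optimistic policy is optimal from the first step, while $\pi'$ is not asymptotically optimal.*

*Proof.* By Theorem 1 there is a history $h$, forced by $\Xi$ and consistent with $\pi'$, at which $\Xi$ forces an action $a\ne\pi'(h)$. Let the environment reproduce $h$, answer earlier deviations by hell, and answer $a$ by heaven. After any other action at $h$, it pays $1$ for action $0$ at even times and pays $0$ otherwise.

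If $\pi'$ avoids action $0$ at infinitely many even times, it is suboptimal by at least $1-\gamma$ each time. Otherwise it plays $0$ at all even times after some $T$. In that case, alter this part of the environment so that action $1$ at such a time leads to heaven. The history of $\pi'$ is unchanged, and $\pi'$ is now suboptimal by at least $\gamma(1-\gamma)$ infinitely often. In both cases, following $h$ and then taking $a$ is optimal. □

The same argument works with the two agents exchanged. So the corollary shows that $n$ machines cannot cover what these $n+1$ machines learn, but it does not rank the agents.

## 4 Reflective Oracles

A reflective oracle $O$ [FTC15] answers questions about probabilistic machines that may themselves call $O$. We say that a real function is *$O$-estimable* if such a machine can approximate it to any requested precision. We need the following facts.

- If a machine halts almost surely on an input, then $O$ tells whether the probability of a given output is above or below a given rational. At equality it may answer either way. These probabilities are therefore $O$-estimable. Conversely, an $O$-estimable probability vector can be sampled by a machine that halts almost surely. Both conversions are effective [WHLT25, Definition 7, Theorems 8 and 9].
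- The class $\mathcal M_O$ of environments with $O$-estimable predictions has a member that dominates all its members [LTF16, Section 3.2]. We call such a member *universal*. It gives every history positive probability.

Two estimable numbers $x,y\in[0,1]$ can be compared, correctly whenever they differ, by asking $O$ about a coin with bias $(1+x-y)/2$. In this section, $\gamma$ and the rewards are computable. Truncating (1) then shows that $Q_\nu$ is $O$-estimable for every $\nu\in\mathcal M_O$.

**Theorem 2 (One reflective prior is enough).** *Let $\Xi=\{\xi_1,\dots,\xi_n\}$ consist of universal members of $\mathcal M_O$. There is a universal $\xi\in\mathcal M_O$ whose optimal actions at every history are exactly the $\Xi$-optimistic actions.*

We build $\xi$ by switching between the priors, as is done in the proof of [SH12, Lemma 1]. In general, switching can destroy dominance, but here it cannot. Kusum [Kus26] uses the closure of $\mathcal M_O$ to bound modifications of a universal prior from above. The following lemma obtains a bound from below.

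**Lemma 5 (Switching preserves universality).** *If $\lambda(h,a)$ is an $O$-estimable probability vector on $\{1,\dots,n\}$, then*

$$\zeta(e|h,a)=\sum_i\lambda_i(h,a)\,\xi_i(e|h,a)$$

*defines a universal member of $\mathcal M_O$.*

*Proof.* For $0\le k<n$, let $\zeta^{(k)}(e|h,a)=\sum_i\lambda_i(h,a)\,\xi_{i+k}(e|h,a)$, with indices modulo $n$. These environments belong to $\mathcal M_O$, and $\zeta^{(0)}=\zeta$. By the weighted inequality of arithmetic and geometric means,

$$\prod_k\zeta^{(k)}(e|h,a)\ge\prod_k\prod_i\xi_{i+k}(e|h,a)^{\lambda_i(h,a)}=\prod_i\xi_i(e|h,a).$$

Multiplying along a history gives $\prod_k\zeta^{(k)}(h)\ge\prod_i\xi_i(h)$. Since each $\xi_k$ is universal, there is a constant $K$ with $\zeta^{(k)}\le K\xi_k$ for $1\le k<n$. Hence $\zeta\ge K^{1-n}\xi_n$. □

*Proof* **of Theorem 2.** We first find a universal $\zeta$ for which every optimistic action is optimal. We define numbers $v(h)$ between $\min_iV_{\xi_i}(h)$ and $V_\Xi(h)$ by recursion, starting from $v(\epsilon)=V_\Xi(\epsilon)$. Put

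$$q(h,a)=\min\{v(h),Q_\Xi(h,a)\}.$$

This lies between $q^-=\min_iQ_{\xi_i}(h,a)$ and $q^+=\max_iQ_{\xi_i}(h,a)$. So we can choose a probability vector $\lambda(h,a)$ with $\sum_i\lambda_i(h,a)Q_{\xi_i}(h,a)=q(h,a)$. Define $\zeta(\cdot|h,a)$ as in Lemma 5, and let

$$v(hae)=\frac{\sum_i\lambda_i(h,a)\,\xi_i(e|h,a)\,V_{\xi_i}(hae)}{\zeta(e|h,a)}.$$

This is an average of the $V_{\xi_i}(hae)$, so the recursion can continue.

The pair $(q,v)$ satisfies the first equation of (1) for $\zeta$ by construction. It satisfies the second because $v\le V_\Xi$. Hence $Q_\zeta=q$ and $V_\zeta=v$. An optimistic action has $q(h,a)=v(h)$, so it is optimal for $\zeta$.

To make $\lambda$ estimable, we take it to be the output distribution of the following machine.

1. Using comparisons, find indices $i^-$ and $i^+$ that attain $q^-$ and $q^+$.
2. Draw an integer $J\ge1$ with probability $2^{-J}$.
3. Perform $J$ steps of bisection on $[0,1]$ for the equation $q^-+t(q^+-q^-)=q(h,a)$. Output $i^+$ if the last binary digit found is $1$, and $i^-$ otherwise.

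If $q^-<q^+$, the digits always belong to an expansion of the solution $t$, so $i^+$ is output with probability $t$. If $q^-=q^+$, any output will do. The machine estimates $v(h)$ from its own output probabilities on shorter histories, which it can query by the recursion theorem. By induction on the length of $h$, it halts almost surely and has the required distribution. Lemma 5 now shows that $\zeta$ is universal.

It remains to remove unwanted ties. Let $\omega\in\mathcal M_O$ emit a uniformly random percept with probability $1/2$. Otherwise it emits $\mathsf z$ with probability $\Delta_\Xi(h,a)$, and $\mathsf s$ with the remaining probability. Every history has an action of gap zero, so $V_\omega$ is constant and

$$Q_\omega(h,a)=V_\omega-\tfrac12(1-\gamma)\Delta_\Xi(h,a).$$

The mixture $\xi=\frac12(\zeta+\omega)$ is a universal member of $\mathcal M_O$. A $\Xi$-optimistic policy is optimal at every history for both components, and hence for $\xi$. It follows that

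$$Q_\xi(h,a)=\alpha\,Q_\zeta(h,a)+(1-\alpha)\,Q_\omega(h,a),\qquad\text{where }\alpha=\frac{\zeta(h)}{\zeta(h)+\omega(h)}\in(0,1).$$

The optimistic actions maximize both terms, and no other action maximizes the second. □

## 5 Conclusions

We have shown that optimism over reference machines properly extends AIXI, and that no fixed number of machines captures all optimistic agents. The freedom in choosing a UTM is enough to imitate any policy for a finite lifetime, but not to imitate an optimist forever. With a reflective oracle, the same construction of an agent amounts to a change of universal prior. Whether optimistic AIXI is a new kind of agent therefore depends on the model of computation.

The machines of Theorem 1 are built for the purpose and depend on $\gamma$, and the history that exposes a rival may be long and improbable. We have not determined how many machines are needed to imitate the agent based on the first $n$ machines of a standard enumeration. It is also open how the answer changes if imitation is required only with high probability in each computable environment.
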